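\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb,esint,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\IR}{\mathbb R}
\newcommand{\Div}{\nabla\!\cdot\!}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title[Stokes regularity in thin convex domains]{Stokes regularity on convex domains with constants independent of the aspect ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the no-slip Stokes problem on a bounded convex domain in $\IR^d$, $d\ge2$, satisfies the $H^2\times H^1$ estimate with a constant that depends only on $d$. The $W^{1,q}$ estimate for the velocity, $1<q<\infty$, holds with a constant that depends only on $d$ and $q$. Thus, neither estimate deteriorates in thin convex layers, pipes, or wedges, although the inf-sup constant tends to zero there. On every scale on which the domain is thin, the proof compares the flow with a Reynolds lubrication equation whose coefficient is log-concave. As an application, two hybridized methods satisfy an error bound that is uniform over all convex polytopes with shape-regular meshes. The results concern the exactly incompressible problem, that is, the limit of the augmented Lagrangian approach.
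\\[1ex]\noindent\textsc{Keywords.} Convex domain, elliptic regularity, hybrid discontinuous Galerkin, Reynolds equation, Stokes equation, thin domain.
\end{abstract}
\maketitle

\section{Introduction}
Many multigrid and duality arguments for the Stokes equation start from full elliptic regularity, see \cite{CGNPS11,KM15,FK23}. Lu, Wang, Kanschat, and Rupp \cite{LWKR23} analyze a multigrid method for hybrid discontinuous Galerkin (HDG) schemes inside an augmented Lagrangian iteration with time step $\Delta t$. Their bounds contain an unspecified regularity constant $C_{\Delta t}$, and they name solvers without the Lagrangian iteration as the next goal. For such solvers, the relevant constant is that of the Stokes problem itself. This case matters most in thin domains. There, the inf-sup constant is at most a multiple of the ratio of inradius and diameter, so that an iteration with a fixed time step stalls.

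For the Laplacian, $\|\nabla^2u\|\le\|\Delta u\|$ holds on every convex domain, whatever its shape \cite{Gri85}. For the Stokes equation, $H^2$ regularity is known on convex polygons and polyhedra \cite{KO76,Dau89,MR10}, with a constant that depends on the domain. Gradient bounds in plane convex domains are given in \cite{KM01}. Tolksdorf \cite{Tol19} records $H^2$ regularity on general convex domains as an open question. Geng and Shen \cite{GS24} use convexity to enlarge the range of $W^{1,q}$ estimates for the Neumann problem, and point out that the Dirichlet case is not known.

In this paper, we prove the $H^2$ estimate and all $W^{1,q}$ estimates on bounded convex domains with constants that \emph{do not depend on the domain at all}. The obstacle is the pressure. The usual local estimates control it through the inf-sup constant, and in a thin domain it couples points whose distance is much larger than the thickness. We introduce a concave thickness function $\rho$. Below a fixed multiple of $\rho$, the domain has bounded aspect ratio. Above this scale, the velocity is close to $-w\nabla p$, where $w$ is the torsion function, and $p$ nearly solves a Reynolds equation. Since $\sqrt w$ is concave, this equation has nonnegative curvature in the sense of Bochner's formula. This yields a gradient bound for every number of thin directions and all ratios between their widths.

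The passage from Stokes to Reynolds is classical for a film with a fixed profile \cite{BC86}; we need it uniformly over all convex shapes. To combine the scales, we use the real-variable method of Caffarelli and Peral \cite{CP98}, in a form close to \cite{She05,AM07}. The estimates for bounded aspect ratio serve as a tool. We prove them because we know no published reference. The penalized problem with finite $\Delta t$ is not treated.

Section \ref{SEC:main} states the result. Section \ref{SEC:local} deals with pieces of bounded aspect ratio, and Section \ref{SEC:thin} with thin pieces. Both are combined in Section \ref{SEC:proof}. Applications and conclusions follow.

\section{Description of the problem and main result}\label{SEC:main}
\subsection{The Stokes problem}
Let $\Omega\subset\IR^d$, $d\ge2$, be open, bounded, and convex. Given $f$ and $G$ in $L^2$, we seek $u\in[H^1_0(\Omega)]^d$ with $\Div u=0$ and $p\in L^2(\Omega)/\IR$ such that
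\begin{equation}\label{EQ:stokes}
(\nabla u,\nabla v)-(p,\Div v)=(f,v)+(G,\nabla v)\qquad\forall v\in[H^1_0(\Omega)]^d .
\end{equation}

\begin{theorem}\label{TH:main}
There are constants $C_d$ and $C_{d,q}$, $1<q<\infty$, depending only on their subscripts, such that the following holds on every bounded convex domain $\Omega\subset\IR^d$. If $G=0$, then $u\in H^2$, $p\in H^1$, and
\begin{equation}\label{EQ:R1}
\|\nabla^2u\|_{L^2(\Omega)}+\|\nabla p\|_{L^2(\Omega)}\le C_d\|f\|_{L^2(\Omega)}.\tag{R1}
\end{equation}
If $f=0$ and $G\in L^2\cap L^q$, then
\begin{equation}\label{EQ:R2}
\|\nabla u\|_{L^q(\Omega)}\le C_{d,q}\|G\|_{L^q(\Omega)}.\tag{R2}
\end{equation}
\end{theorem}

It suffices to prove this for smooth domains and smooth data. Indeed, exhaust $\Omega$ by smooth convex domains. Compactly supported solenoidal fields are dense among the solenoidal fields in $H^1_0(\Omega)$. Hence, the velocities on the subdomains converge to $u$ in $H^1_0(\Omega)$, and the bounds pass to the limit by lower semicontinuity. General data are reached by density. In Sections \ref{SEC:local}--\ref{SEC:proof}, $\Omega$, $f$, and $G$ are therefore smooth.

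\subsection{Preliminaries and notation}
Unmarked norms are $L^2$ norms, $B_r=B(0,r)$, and $tB$ is the concentric dilate of a ball $B$. Velocities are extended by zero outside $\Omega$. Integrals and suprema over a ball are taken over its intersection with $\Omega$. We set $D=\dist(\cdot,\partial\Omega)$, which is concave on $\overline\Omega$. The following known facts hold for a bounded convex domain $K$.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item If $v\in H^1_0(K)$, then $\|v/\dist(\cdot,\partial K)\|\le2\|\nabla v\|$ \cite{MMP98}. If also $v\in H^2(K)$, then $\|\nabla^2v\|\le\|\Delta v\|$ \cite{Gri85}.
\item $\|p-\fint_Kp\|\le C\|\nabla p\|_{H^{-1}(K)}$, where $C$ depends only on $d$ and the ratio of diameter and inradius \cite[Ch.~III]{Gal11}.
\item Weak Stokes solutions with smooth data are smooth up to smooth parts of the boundary on which $u=0$, with the usual local estimates \cite[Ch.~IV]{Gal11}. For zero data on an interior ball, $|\nabla u(x)|^2+r^2|\nabla p(x)|^2\le C_d\fint_{B(x,r)}|\nabla u|^2$.
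\item If $w\in H^1_0(K)$ solves $-\Delta w=1$, then $\sqrt w$ is concave \cite{Ken85}.
\end{enumerate}

\begin{lemma}\label{LEM:concave}
Let $K\subset\IR^m$ be a bounded convex domain, and let $h>0$ be concave on $K$ with supremum $H$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For $a,a'>-1$ and measurable $E\subset K$, we have
\[
\fint_Kh^a\simeq H^a,\qquad\frac{\int_Eh^a}{\int_Kh^a}\lesssim\Bigl(\frac{\int_Eh^{a'}}{\int_Kh^{a'}}\Bigr)^c,
\]
where the constants and $c>0$ depend only on $m,a,a'$.
\item Let $\pi$ be the probability measure proportional to $h^M\dd x$, $M\in\mathbb N$. For some $q_0>2$ and all $v\in H^1_{\rm loc}(K)$ with $\nabla v\in L^2(\pi)$, we have
\[
\|v-\textstyle\int v\dd\pi\|_{L^{q_0}(\pi)}\lesssim\diam(K)\,\|\nabla v\|_{L^2(\pi)}.
\]
Here, $q_0$ and the constant depend only on $m+M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Shrinking $K$ towards almost maximal points of $h$ shows that $|\{h\ge\theta H\}|\ge(1-\theta)^m|K|$. This gives the first claim. Splitting $E$ at the height $\theta H$ bounds the left quotient by $C\theta^{1+a}$ plus $C\theta^{-|a-a'|}$ times the right one, and we optimize $\theta$.

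For (b), scale $h$ such that $H=\diam K$. Then $\pi$ is the marginal of the uniform measure on the convex body $\{(x,z)\colon x\in K,\ z\in(0,h(x))^M\}$. By John's theorem, this body is the image of a convex body between $B_1$ and $B_{m+M}$ under an affine map of norm $\lesssim\diam K$. We apply the Sobolev--Poincar\'e inequality on the latter body.
\end{proof}

\section{Some properties of local solutions}\label{SEC:local}
In this section, constants depend on $d$ and on the number $\delta$ of the following theorem.

\begin{theorem}\label{TH:local}
Let $B=B(x_0,R_0)$ with $x_0\in\overline\Omega$, and let $\Omega\cap B$ contain a ball of radius $\delta R_0$. Let $(u,p)\in H^1\times L^2$ solve $-\Delta u+\nabla p=f$, $\Div u=0$ in $\Omega\cap B$, with $u=0$ on $\partial\Omega\cap B$. Then
\begin{gather}
\sup_{\frac12B}|\nabla u|^2\lesssim\fint_B|\nabla u|^2\qquad\text{if }f=0,\label{EQ:lip}\\
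\|\nabla p\|_{L^2(\frac12B)}\lesssim R_0^{-1}\|\nabla u\|_{L^2(B)}+\|f\|_{L^2(B)}.\label{EQ:locH2}
\end{gather}
\end{theorem}

We scale to $R_0=1$ and set $\Gamma_t=\partial\Omega\cap B(x_0,t)$. By convexity, there is $r_0=r_0(d,\delta)\le1/20$ with the following properties for $x\in\Gamma_{0.8}$. In $B(x,8r_0)$, the boundary is the graph of a convex function with Lipschitz constant $\lesssim1$. For $r\le2r_0$, the set $\Omega_r=\Omega\cap B(x,r)$ contains a ball of radius $\delta r/2$.

We fix such an $x$ and choose coordinates with $x=0$ and inner normal $e_d$, so that $\Omega\subset\{z_d>0\}$. With $\tau=2d/(d+1)$, we define
\begin{gather*}
A(r)^2=r^{-d}\int_{\Omega_r}|\nabla u|^2,\qquad F(r)=r\Bigl(r^{-d}\int_{\Omega_r}|f|^\tau\Bigr)^{1/\tau},\\
E(r)^2=\min_{a\perp e_d,\ c\in\IR}r^{-d}\int_{\Omega_r}|\nabla u-a\otimes e_d|^2+|p-c|^2,\\
\beta(r)=\min\bigl\{b\ge0\colon B_{4r}\cap\{z_d>br\}\subset\Omega\bigr\}\le4 .
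\end{gather*}
A subscript $k$ means evaluation at $r_k=2^{-k}r_0$. The flatness $\beta$ is nondecreasing by convexity. Sobolev's inequality and (S2) give
\begin{equation}\label{EQ:basic}
A_{k+1}\lesssim A_k,\qquad E_k\lesssim A_k+F_k,\qquad r_k^{-d}\int_{\Omega_{r_k}}|f||u|\lesssim A_kF_k .
\end{equation}
If $\beta(r)\le1/10$, then $\Omega_{2r}=B_{2r}\cap\{z_d>g(z')\}$ with a convex function $g$, and
\begin{equation}\label{EQ:graph}
0\le g\le\beta(r)r,\qquad|\nabla g|\le\beta(r)\qquad\text{for }|z'|\le2r .
\end{equation}

\begin{lemma}\label{LEM:excess}
For $k\ge j\ge0$, we have
\[
E_k\lesssim2^{-3(k-j)/4}E_j+\sum_{i=j}^k2^{-3(k-i)/4}(\beta_iA_i+F_i).
\]
\end{lemma}
\begin{proof}
It suffices to show, for $\theta\le1/8$, that
\begin{equation}\label{EQ:onestep}
E(\theta r)\lesssim\theta E(r)+\theta^{-d/2}\bigl(\beta(r)A(r)+F(r)\bigr),
\end{equation}
and to iterate this with a small dyadic $\theta$. If $\beta(r)>1/10$, then \eqref{EQ:onestep} follows from \eqref{EQ:basic}. Otherwise, scale to $r=1$, let $(a,c)$ attain $E(1)$, and set $\Psi(y)=y+g(y')e_d$. On the half ball $B^+_{1/2}$, the functions $\tilde u=u\circ\Psi-ay_d$ and $\tilde p=p\circ\Psi-c$ satisfy
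\[
-\Delta\tilde u+\nabla\tilde p=f\circ\Psi+\Div G_1,\qquad\Div\tilde u=g_1,
\]
with $\|G_1\|+\|g_1\|\lesssim\beta(A+E)\lesssim\beta A+F$. The solution of this system with boundary values $(\fint g_1)y_de_d$ and mean-free pressure has $H^1\times L^2$ norm $\lesssim\beta A+F$.

The remainder solves the homogeneous system and vanishes on $\{y_d=0\}$. By (S3), its velocity gradient and its pressure are Lipschitz on $B^+_{1/4}$ with constant $\lesssim E+\beta A+F$. At the origin, this gradient has the form $a_1\otimes e_d$ with $a_1\perp e_d$. Transforming back and using $a+a_1$ in $E(\theta)$ gives \eqref{EQ:onestep}.
\end{proof}

\subsection{Polar coordinates}
Let $S$ be the unit sphere and $S_+=S\cap\{\omega_d>0\}$. We write $z=r\omega$ and $s=\log r$, and a prime on a function denotes $\partial_s$. For functions of $\omega$, products and norms are those of $L^2(S)$. We set
\begin{gather*}
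U=u/r,\qquad W=U\cdot\omega,\\
Q_1(V)=\|\nabla_SV\|^2-(d-1)\|V\|^2,\qquad Q_2(V)=\|\nabla_SV\|^2-2d\|V\|^2 .
\end{gather*}
Incompressibility gives $\int_SW=0$ and $\operatorname{div}_S(U-W\omega)=-W'-dW$. Moreover,
\begin{equation}\label{EQ:polar}
\int\nabla u:\nabla(r^{1-d}V)\dd z=\int(U+U',V'-(d-1)V)+(\nabla_SU,\nabla_SV)\dd s .
\end{equation}
For $V=Y\omega$, the last product equals $(\nabla_SW,\nabla_SY)+(d-1)(W,Y)+2(\operatorname{div}_S(U-W\omega),Y)$. If $Y$ has compact support in $s$, an integration by parts therefore yields
\begin{equation}\label{EQ:radial}
\int\nabla u:\nabla(r^{1-d}Y\omega)\dd z=\int\bigl((d+2)W+W',Y'\bigr)+Q_2(W,Y)\dd s .
\end{equation}
We also have $\Div(r^{1-d}Y\omega)=r^{-d}Y'$.

\begin{lemma}\label{LEM:sphere}
Let $V\in H^1_0(S_+)$, and assume $\int V=0$ in the statements on $Q_2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $V$ vanishes on a subset of $S_+$ of measure $\gamma>0$, then $Q_i(V)\ge c(d,\gamma)\|V\|_{H^1}^2$ for $i=1,2$.
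\item Let $\xi\perp e_d$ be a unit vector and $b\ge0$ be small. If $V$ vanishes on $\{0<\omega_d<b,\ \omega\cdot\xi>1/2\}$, then $Q_2(V)\gtrsim b\|V\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two Dirichlet eigenvalues of $S_+$ are $d-1$ and $2d$. Their eigenspaces are $\mathcal K_1=\IR\omega_d$ and $\mathcal K_2=\{(a\cdot\omega)\omega_d\colon a\perp e_d\}$. Thus, on all of $H^1_0(S_+)$, the form $Q_2$ has kernel $\mathcal K_2$ and exactly one negative direction.

Since $(\Delta_S+2d)\omega_d^2=2$, we have $Q_2(\omega_d^2)<0$, and the mean-free functions form the $Q_2$-orthogonal complement of $\omega_d^2$. On this complement, $Q_2$ is therefore nonnegative and vanishes only on $\mathcal K_2$. By Rellich's theorem, $Q_i(V)\gtrsim\|V-V_0\|^2_{H^1(S_+)}$ for some $V_0\in\mathcal K_i$.

If $V=0$ on a set $Z$, the right-hand side is at least $\int_Z|V_0|^2+|\nabla_SV_0|^2$. In case (a), this is at least $c(d,\gamma)\|V_0\|^2_{H^1}$, because $\mathcal K_i$ is a finite-dimensional space of polynomials. In case (b), $|\nabla_SV_0|\ge|a\cdot\omega|-Cb|a|$ on $Z$, so that the integral is $\gtrsim b|a|^2$.
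\end{proof}

The next proof changes the radial component of a test function to keep it solenoidal. Kozlov, Maz'ya, and Schwab \cite{KMS94} use this device for the operator pencil in three dimensions.

\begin{lemma}\label{LEM:cone}
Let $K\subset\{z_d>0\}$ be an open convex cone with $|S_+\setminus K|\ge\gamma>0$, such that $K\cap B_1$ contains a ball of radius $\delta/2$. There is $n_0=n_0(d,\delta,\gamma)$ such that every $H^1\times L^2$ solution in $K\cap B_1$ with $f=0$ and $u=0$ on $\partial K$ satisfies $A(2^{-n_0})\le A(1)/4$.
\end{lemma}
\begin{proof}
Let $A(1)=1$ and, by (S2), $\|p\|\lesssim1$. Let $\zeta(s)$ be a nonincreasing cutoff that equals $1$ for $r\le1/2$ and $0$ for $r\ge3/4$. For $r_*<1/2$ and $s_*=\log r_*$, we test with
\[
v=\zeta\min\{r^{-d},r_*^{-d}\}u+\zeta r^{1-d}Y\omega,\qquad Y(s)=d\int_{s_*}^{\max\{s,s_*\}}W .
\]
This is admissible since $K$ is a cone, and $\Div v=r^{-d}\zeta'(W+Y)$. By \eqref{EQ:polar}, the first summand contributes
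\[
r_*^{-d}\int_{B_{r_*}}|\nabla u|^2+\tfrac{d-2}2\|U(s_*)\|^2+\int_{s_*}^0\zeta\bigl(\|U'\|^2+Q_1(U)\bigr)\dd s+O(1)
\]
to $(\nabla u,\nabla v)$. The first term is at least $\|U(s_*)\|^2$, by odd reflection and comparison with the harmonic extension. By \eqref{EQ:radial}, the second summand contributes at least
\[
-\tfrac d2\|W(s_*)\|^2+\tfrac1{2d}\int|\zeta'|Q_2(Y)\dd s+\int\zeta'\bigl((d+2)W+W',Y\bigr)\dd s .
\]
As $|W|\le|U|$, the terms at $s_*$ have a nonnegative sum. Hence,
\[
\int_{s_*}^0\zeta\bigl(\|U'\|^2+Q_1(U)\bigr)\dd s+\tfrac1{2d}\int|\zeta'|Q_2(Y)\dd s\lesssim1+\Bigl(\int|\zeta'|\,\|Y\|^2\dd s\Bigr)^{1/2}.
\]
Lemma \ref{LEM:sphere}(a) absorbs the last term. Letting $r_*\to0$ gives $\int_{B_{1/2}}r^{-d}|\nabla u|^2\le C$. By scaling, $\sum_{k\ge j}A(2^{-k})^2\le CA(2^{-j})^2$ for all $j$, so that these tails decay geometrically.
\end{proof}

\begin{lemma}\label{LEM:chain}
We have
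\[
\sup_kA_k^2+\sum_k\beta_kA_k^2\lesssim A_0^2+\sum_k(A_kF_k+F_k^2).
\]
\end{lemma}
\begin{proof}
By smoothness, $\beta_k=O(r_k)$ and all sums are finite. Let $k_*$ be the first index with $\beta_{k_*}\le\beta_*$. The small number $\beta_*=\beta_*(d,\delta)$ is fixed in the first step.

\emph{Flat scales.} Let $k\ge k_*$, $I_k=(\log r_{k+1},\log r_k)$, and $\Theta_k=E_k+\beta_kA_k$. Let $(a_k,c_k)$ attain $E_k$. Poincar\'e's inequality for $u-a_k(z_d-g(z'))_+$ and \eqref{EQ:graph} give
\begin{equation}\label{EQ:model}
\int_{I_k}\|W'\|^2+\|W-(a_k\cdot\omega)(\omega_d)_+\|^2+\|(p-c_k)1_\Omega\|^2\dd s\lesssim\Theta_k^2 .
\end{equation}
In particular, $A_k^2\lesssim\int_{I_k}\|W\|^2\dd s+\Theta_k^2$. Testing with $r^{1-d}\zeta(s)W\omega$ for arbitrary $\zeta$ and using \eqref{EQ:radial}, we see that
\[
\Phi=\bigl(\tfrac{d+2}2W+W'-p,W\bigr)
\]
satisfies
\begin{equation}\label{EQ:mono}
\Phi'=\|W'\|^2-(p,W')+Q_2(W)-r(f\cdot\omega,W).
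\end{equation}
Since $W$ and $W'$ are mean-free, we may replace $p$ by $p-c_k$ in both formulas. Thus,
\begin{gather*}
cA_k^2-C\Theta_k^2\le\int_{I_k}\Phi\dd s\lesssim A_k^2+\Theta_k^2,\\
\int_{I_k}|(p,W')|+r|(f\cdot\omega,W)|\dd s\lesssim\Theta_k^2+A_kF_k .
\end{gather*}

By the definition of $\beta$, there is $y'$ with $|y'|\le r_k/4$ and $g(y')\ge\beta_{k+4}r_k/16$. Let $\xi$ be a unit vector with $\nabla g(y')=|\nabla g(y')|\xi$. Convexity gives $g(z')\ge g(y')$ whenever $z'\cdot\xi\ge r_k/4$. Hence, Lemma \ref{LEM:sphere}(b) yields $Q_2(W)\gtrsim\beta_{k+4}\|W\|^2$ on $I_k$.

We integrate \eqref{EQ:mono} from a point of $I_m$, $m>k_*$, to a point of $I_{k_*}$, and average over both points. With $A_{k+4}\lesssim A_k$, we obtain
\[
\sup_{k\ge k_*}A_k^2+\sum_{k\ge k_*}\beta_kA_k^2\lesssim A_{k_*}^2+\sum_{k\ge k_*}(\Theta_k^2+A_kF_k).
\]
Lemma \ref{LEM:excess} gives $\sum_{k\ge k_*}\Theta_k^2\lesssim A_{k_*}^2+\sum_{k\ge k_*}(\beta_*\beta_kA_k^2+F_k^2)$. None of these constants depends on $\beta_*$, and we choose $\beta_*$ such that its term is absorbed.

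\emph{Other scales.} It remains to show $\sum_{k\le k_*}A_k^2\lesssim A_0^2+\sum_kF_k^2$. The density $\vartheta(r)=|\Omega_r|/|B_r|$ is nonincreasing. Let $k\le k_*-4$. Then some point of $B_{r_k/2}\setminus\Omega$ has height larger than $\beta_*r_k/8$. A half space through this point misses $\Omega$, so that $\vartheta(r_k)\le\frac12-c$.

We claim that there are $n_0$ and $\eta>0$, depending only on $d$ and $\delta$, such that for these $k$
\begin{equation}\label{EQ:halving}
F_k\le\eta A_k\ \text{ and }\ \vartheta(\eta r_k)-\vartheta(r_k)\le\eta\quad\Longrightarrow\quad A_{k+n_0}\le A_k/2 .
\end{equation}
Otherwise, we take counterexamples with $\eta\to0$, scaled to $r_k=A_k=1$. Along a subsequence, the sets $\Omega\cap B_1$ converge to a convex set of constant density. This set is $K\cap B_1$ for a cone $K$ as in Lemma \ref{LEM:cone}, with $\gamma\gtrsim1$. The velocities and the mean-free pressures converge weakly in $H^1\times L^2$ to a solution on $K\cap B_1$ with $f=0$. For $\chi\in C_c^\infty(B_1)$, the identity
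\[
\int\chi|\nabla u|^2=\int p\,u\cdot\nabla\chi-\nabla u:(u\otimes\nabla\chi)+\chi f\cdot u
\]
holds along the sequence and for the limit, and its right-hand side converges. The gradients therefore converge strongly on smaller balls. This contradicts Lemma \ref{LEM:cone} and proves \eqref{EQ:halving}.

By monotonicity, the condition on $\vartheta$ in \eqref{EQ:halving} fails for at most $C(\eta)$ indices. For those, we use $A_{k+n_0}\lesssim A_k$. For all other $k\le k_*-4$, we have $A_{k+n_0}\le A_k/2+CF_k$. Hence, $A_k\lesssim2^{-k/n_0}A_0+\sum_{j\le k}2^{-(k-j)/n_0}F_j$ for $k\le k_*$, and we sum the squares.
\end{proof}

\subsection{Summation along the boundary}
Let $\sigma$ be the surface measure of $\partial\Omega$, and let $\mu$ be $\sigma$ multiplied by the nonnegative mean curvature. From now on, we display the base point.

\begin{lemma}\label{LEM:curv}
There is $J=J(d,\delta)\in\mathbb N$ such that, for $x\in\Gamma_{0.8}$ and $k\ge0$,
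\[
\beta_{k+J}(x)\lesssim r_k^{2-d}\mu(B(x,r_k)),\qquad r_k^{2-d}\mu(B(x,r_{k+J}))\lesssim\beta_k(x).
\]
\end{lemma}
\begin{proof}
Write $\partial\Omega$ near $x=0$ as the graph of a convex function $g$ with $|\nabla g|\lesssim1$. Let $\tilde g\ge0$ be $g$ minus its tangent at $0$, and let $b(t)=t^{-1}\max_{|z'|\le t}\tilde g$. Then $\beta(t)\lesssim b(4t)$, $b(t)\lesssim\beta(Ct)$, and $\mathrm d\mu\simeq\Delta g\dd z'$. Testing $\Delta\tilde g$ with a cutoff gives $t^{2-d}\int_{|z'|<t}\Delta g\lesssim b(2t)$.

Conversely, $|\nabla^2g|\le\Delta g$. Poincar\'e's inequality thus provides an affine $\ell$ with $\fint_{|z'|<4t}|g-\ell|\lesssim t^{3-d}\int_{|z'|<4t}\Delta g$. For the convex function $g-\ell$, this mean bounds $|g-\ell|+t|\nabla(g-\ell)|$ on $\{|z'|\le t\}$. Hence, $b(t)\lesssim t^{2-d}\int_{|z'|<4t}\Delta g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TH:local}]
Estimate \eqref{EQ:lip} follows from (S3) and Lemma \ref{LEM:chain} at the nearest boundary point.

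For \eqref{EQ:locH2}, let $\|\nabla u\|+\|f\|=1$ on $\Omega\cap B$. H\"older's inequality and the integrability of $D^{-1/2}$ give $F(x,r)^2\lesssim r^{2-d}\int_{B(x,r)}|f|^2(D/r)^{1/(2d)}$. By Fubini's theorem,
\begin{equation}\label{EQ:Fsum}
\sum_kr_k^{-1}\int_{\Gamma_{0.8}}F(x,2r_k)^2\dd\sigma\lesssim\int_B|f|^2\sum_{2r_k\ge D}(D/r_k)^{1/(2d)}\lesssim1 .
\end{equation}
We apply Caccioppoli's inequality for $\Delta p=\Div f$ on $B(x,r_k/2)\cap\{D\ge r_k/8\}$. Then, we multiply by $r_k^{1-d}$, integrate over $x\in\Gamma_{0.6}$, and sum over $k$. Points with $D\ge r_0/4$ are covered by the interior estimate and (S2). Using Lemma \ref{LEM:excess}, $3/4>1/2$, and \eqref{EQ:Fsum}, we get
\[
\int_{\frac12B}|\nabla p|^2\lesssim1+\sum_kr_k^{-1}\int_{\Gamma_{0.6}}E_k^2\dd\sigma\lesssim1+\sum_kr_k^{-1}\int_{\Gamma_{0.6}}\beta_k^2A_k^2\dd\sigma .
\]
The terms with $k\le2J$ are bounded. For the others, let $j=k-2J-1$ and $y\in\partial\Omega\cap B(x,r_{k-J})$. Then $A_k(x)\lesssim A_j(y)$, and Lemma \ref{LEM:curv} gives
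\[
\beta_k(x)\lesssim r_k^{2-d}\mu(B(x,r_{k-J}))\lesssim\beta_j(y).
\]
We estimate one factor $\beta_k(x)$ by the middle term and the other by the last one. By Fubini's theorem, Lemma \ref{LEM:chain}, Young's inequality, and $\mu(\Gamma_{0.7})\lesssim1$, we obtain
\[
\int_{\frac12B}|\nabla p|^2\lesssim1+\int_{\Gamma_{0.7}}\sum_j\beta_jA_j^2\dd\mu\lesssim1+\sum_j\int_{\Gamma_{0.7}}\frac{F_j^2}{\beta_j}\dd\mu .
\]
The integral of $1/\mu(B(y,r_{j+J}))$ with respect to $\mathrm d\mu(y)$ over a set of diameter less than $r_{j+J}$ is at most one. Thus, Lemma \ref{LEM:curv} gives $\int_{\Gamma_{0.7}\cap B(x,r_j)}\beta_j^{-1}\dd\mu\lesssim r_j^{d-2}$. Moreover, $F_j(y)^2\lesssim r_j^{1-d}\int_{B(y,r_j)}F(x,2r_j)^2\dd\sigma(x)$. The last sum is therefore bounded by \eqref{EQ:Fsum}.
\end{proof}

\section{Relation between the Stokes and Reynolds equations}\label{SEC:thin}
In this section, constants depend only on $d$ unless we say otherwise. In particular, they do not depend on the small parameter $\kappa>0$.

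\subsection{Thickness and torsion}
On $\overline\Omega$, we define
\begin{equation}
\rho(x)=\max_{y\in\overline\Omega}\bigl(D(y)-\kappa|x-y|\bigr),\qquad R(x)=\rho(x)/\kappa .
\end{equation}
The function $\rho$ is concave and $\kappa$-Lipschitz, and $\rho\ge D$. It is positive on $\overline\Omega$ because $\Omega$ is smooth. From now on, balls have their centers in $\overline\Omega$, and $\rho_B=\sup_B\rho$.

We call $B(x,r)$ \emph{large} if $r\ge R(x)/100$, and \emph{small} otherwise. Since $R$ is $1$-Lipschitz, a Euclidean ball that contains a large ball is large. By Lemma \ref{LEM:concave} and convexity, the measures
\[
\mathrm d\nu_a=\rho^a\dd x\quad(a>-1),\qquad\nu=\nu_2,
\]
are doubling, with constants depending only on $d$ and $a$. Shrinking towards the center shows $\nu(2B)\le2^{d+2}\nu(B)$.

\begin{lemma}\label{LEM:thick}
If $r\le2R(x)$, then $\Omega\cap B(x,r)$ contains a ball of radius $\kappa r/2$. If $B=B(x,r)$ is large, then the inradius of $\Omega\cap B$ is $\simeq\rho_B$, and $\rho_B\le101\kappa r$.
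\end{lemma}
\begin{proof}
Let $y$ attain $\rho(x)$. If $|y-x|\le R(x)$, then $D(y)\ge\rho(x)$. Otherwise, the point of the segment $[x,y]$ at distance $R(x)$ from $x$ has $D\ge\kappa R(x)$, by concavity. Thus, $\Omega\cap B(x,2R(x))$ contains a ball of radius $\rho(x)$, which we shrink towards $x$.

If $B$ is large and $z\in\Omega\cap B$, then $R(z)\le101r$. Hence, $\Omega\cap203B$ contains a ball of radius $\rho(z)$, and we shrink again. The upper bound for the inradius is $D\le\rho$.
\end{proof}

\begin{lemma}\label{LEM:torsion}
Let $w\in H^1_0(\Omega)$ solve $-\Delta w=1$. If $\kappa\le\kappa_0(d)$, then
\[
D^2/(2d)\le w\lesssim\rho D,\qquad|\nabla w|\lesssim\rho .
\]
\end{lemma}
\begin{proof}
The lower bound follows by comparison with a ball. Let $B=B(x,r)$ with $r=R(x)/100$, and let $\varphi(z)=(r+|z-x|)^{-d-1}$. Then $|\nabla\varphi|\lesssim\kappa\varphi/\rho$. By (S1) and $\rho\ge D$,
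\[
\tfrac14\|w\varphi/\rho\|^2\le\|\nabla(w\varphi)\|^2=\int w\varphi^2+w^2|\nabla\varphi|^2\le\|\rho\varphi\|\,\|w\varphi/\rho\|+C\kappa^2\|w\varphi/\rho\|^2 .
\]
For small $\kappa$, the doubling of $\nu$ now gives $\fint_Bw^2\lesssim\rho(x)^4$. By (S4) and Lemma \ref{LEM:concave}(a), $\sup_Bw\lesssim\rho(x)^2$.

Let $\bar x$ be a nearest boundary point of $x$. Then $B(\bar x,3\rho(x))\subset B$. A barrier in the supporting half ball of this radius shows $w(z)\lesssim\rho(x)|z-\bar x|$ for $|z-\bar x|\le2\rho(x)$. The interior gradient estimate on $B(x,D(x))$ finishes the proof.
\end{proof}

\subsection{The Reynolds equation}
\begin{lemma}\label{LEM:reynolds}
Let $K\subset\IR^m$, $1\le m<d$, be a bounded convex domain whose closure contains $0$ and meets $\partial B_8$. Let $k=h^{d+2-m}$ with $h>0$ concave on $K$. Assume that $p\in H^1_{\rm loc}(K)$ satisfies $\int_{K\cap B_7}k|\nabla p|^2<\infty$ and
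\begin{equation}\label{EQ:reynolds}
\int_Kk\nabla p\cdot\nabla\varphi=0\qquad\forall\varphi\in C_c^\infty(B_7).
\end{equation}
Then \eqref{EQ:reynolds} holds for all $\varphi$ of finite weighted energy that vanish outside $B_6$, and
\[
\sup_{K\cap B_2}|\nabla p|^2\lesssim\int_{K\cap B_7}k|\nabla p|^2\Big/\int_{K\cap B_7}k .
\]
\end{lemma}
\begin{proof}
By Lemma \ref{LEM:concave}(b), functions of finite weighted energy lie in $L^2(k\dd x)$. For $z\in K$ and $0<t<1$, we have $k(x)\le t^{m-d-2}k(z+t(x-z))$. Hence, $\varphi(z+t(\cdot-z))\to\varphi$ in weighted energy as $t\to1$. Mollifying these dilates proves the first claim.

Exhaust $K$ by smooth convex domains $K_j\Subset K$. Let $k_j=h_j^{d+2-m}$, where the concave mollifications $h_j$ of $h$ satisfy $\sup_{K_j}|k_j/k-1|\to0$. Let $p_j$ minimize $\int_{K_j\cap B_7}k_j|\nabla v|^2$ subject to $v=p$ outside $B_6$. Every local weak limit of $(p_j)$ equals $p$ outside $B_6$ and has at most the energy of $p$. By the first claim, it is $p$.

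In $B_6$, the function $p_j$ is smooth up to $\partial K_j$. It solves $L_jp_j=0$ with $L_j=\Delta+\nabla\log k_j\cdot\nabla$, and $\partial_np_j=0$. Bochner's formula and the convexity of $K_j$ give
\[
\tfrac12L_j|\nabla p_j|^2=|\nabla^2p_j|^2-(\nabla^2\log k_j)(\nabla p_j,\nabla p_j)\ge|\nabla^2p_j|^2,\qquad\partial_n|\nabla p_j|^2\le0 .
\]
Hence, $|\nabla p_j|$ is a subsolution of the Neumann problem. Moser's iteration with Lemma \ref{LEM:concave}(b) on $K_j\cap B_7$ proves the bound for $p_j$, and we pass to the limit.
\end{proof}

\subsection{Uniform lubrication approximation}
\begin{theorem}\label{TH:lub}
There is $N=N(d)$ such that, for every $\eta>0$, some $\kappa_1(d,\eta)>0$ has the following property. Let $\kappa\le\kappa_1$, and let $B$ be large. Let $(u,p)\in H^1\times L^2$ solve the homogeneous Stokes system in $\Omega\cap8B$, with $u=0$ on $\partial\Omega\cap8B$. Then
\[
\int_B\bigl(|\nabla u|-N\alpha\rho\bigr)_+^2\le\eta\int_{8B}|\nabla u|^2,\qquad\text{where}\quad\alpha^2=\frac{\int_{8B}|\nabla u|^2}{\int_{8B}\rho^2}.
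\]
\end{theorem}
\begin{proof}
The constant $N$ is fixed at the end. Assume that, for some $\eta$, there is a sequence of counterexamples with $\kappa\to0$. We omit its index, pass to subsequences freely, and mark limits by a subscript $*$. The $O(\cdot)$ terms may depend on the sequence and on test functions.

Let $B=B_1$, $K=\Omega\cap B_8$, and $\varepsilon=\rho_{8B}$. Then $\varepsilon\to0$, and $K$ has inradius $\simeq\varepsilon$. We write $\langle\cdot\rangle$ for the mean over $K$ and normalize $\langle|\nabla u|^2\rangle=\varepsilon^2$, so that $\alpha\ge1$. The set $\overline K$ meets $\partial B_8$, since otherwise $u=0$.

\emph{Step 1: the limit domain.} By John's theorem, after a rotation there is $T=\operatorname{diag}(a_1,\dots,a_d)$ with $a_1\ge\dots\ge a_d$ such that $T^{-1}K$ contains a unit ball and has diameter at most $2d$. Here, $a_1\simeq1$ and $a_d\simeq\varepsilon$. Let $a_i\to0$ exactly for $i>m$, so that $1\le m<d$. We replace $a_1,\dots,a_m$ by $1$ and write $x=(x',x'')$ with $x'\in\IR^m$. Then $T^{-1}K$ converges to a convex domain $K_*$. Its projection to $\IR^m$ is denoted by $K'$, and primes on balls also refer to $\IR^m$.

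With $D_K=\dist(\cdot,\partial K)$, we define on $T^{-1}K$
\[
\hat D=\varepsilon^{-1}D_K\circ T,\quad\hat w=\varepsilon^{-2}w\circ T,\quad\hat u=\varepsilon^{-2}u\circ T,\quad\hat p=p\circ T,
\]
and we extend all rescaled quantities by zero. The functions $\hat D$ and $\hat w^{1/2}$ are concave with suprema $\simeq1$. Thus, they have positive, locally uniform limits $D_*$ and $w_*^{1/2}$ on $K_*$. We set
\[
k(x')=|K_*|^{-1}\int w_*(x',y'')\dd y''.
\]
Up to a factor, this is the volume of a section of the convex body $\{(y,z)\colon y\in K_*,\ z\in(0,w_*(y)^{1/2})^2\}$. By the Brunn--Minkowski inequality, $k^{1/(d+2-m)}$ is concave on $K'$. Lemmas \ref{LEM:thick}, \ref{LEM:torsion}, and \ref{LEM:concave}(a) give $\fint_{B}w\gtrsim\varepsilon^2$. As $|\Omega\cap B|\ge8^{-d}|K|$, we get $\int_{B_7'}k\ge c(d)$.

\emph{Step 2: compactness.} The chords of $K$ in the direction $e_d$ have length $O(\varepsilon)$. Hence, $\langle1_{B_{7.9}}|u|^2\rangle=O(\varepsilon^4)$. A cutoff and (S1) show that $\hat u/\hat D$ is bounded in $L^2(\{|x'|<7\})$, and we denote its weak limit by $V$. On the same set, $D_K=D$ eventually, so that $\hat w/\hat D$ is bounded by Lemma \ref{LEM:torsion}.

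By (S3), $\langle D_K^2|\nabla p|^2\rangle\lesssim\varepsilon^2$. Thus, $\hat D\nabla\hat p$ is bounded in $L^2$, and its last $d-m$ components tend to zero. After subtracting a constant from $p$, Lemma \ref{LEM:concave}(b) with the weight $\hat D^2$ bounds $\hat D\hat p$ in $L^{q_0}$, where $q_0>2$. Together with Rellich's theorem on compact subsets of $K_*$, this provides $p_*=p_*(x')$ such that
\[
\hat D\hat p\to D_*p_*\ \text{ strongly},\qquad\hat D\nabla\hat p\rightharpoonup D_*\nabla p_*\ \text{ weakly in }L^2(\IR^d).
\]

\emph{Step 3: the limit equation.} Let $\Xi\in C_c^\infty(B'_7;\IR^m)$, regarded as a field on $K$ with $m$ nonzero components. We test the torsion equation with $u\cdot\Xi$ and the Stokes equation with $w\Xi$. This gives
\[
\langle\nabla u:\Xi\otimes\nabla w\rangle=\langle u\cdot\Xi\rangle+O(\varepsilon^3)=-\langle w\nabla p\cdot\Xi\rangle+O(\varepsilon^3).
\]
Therefore,
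\begin{equation}\label{EQ:darcy}
\lim\varepsilon^{-2}\langle\nabla u:\Xi\otimes\nabla w\rangle=\lim\varepsilon^{-2}\langle u\cdot\Xi\rangle=-\int_{K'}k\nabla p_*\cdot\Xi .
\end{equation}
For $\psi\in C_c^\infty(B_7')$, testing the torsion equation with $\psi w$ yields
\begin{equation}\label{EQ:wenergy}
\lim\varepsilon^{-2}\langle\psi|\nabla w|^2\rangle=\int_{K'}k\psi .
\end{equation}
These two limits and the Cauchy--Schwarz inequality imply $\int_{K'\cap B_7'}k|\nabla p_*|^2\le1$. Since $\langle u\cdot\nabla\varphi\rangle=0$, the choice $\Xi=\nabla\varphi$ in \eqref{EQ:darcy} gives \eqref{EQ:reynolds}. Lemma \ref{LEM:reynolds} now shows $|\nabla p_*|\le N_1(d)$ on $K'\cap B_2'$.

\emph{Step 4: convergence of the energy.} Let $0\le\zeta\in C_c^\infty(B_2')$ equal $1$ on $B_1'$. By \eqref{EQ:darcy}, the first $m$ components of $|K_*|^{-1}\int D_*V\dd y''$ equal $-k\nabla p_*$ almost everywhere in $K'\cap B_7'$. We test the Stokes equation with $\zeta u$ and use Step 2:
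\begin{align*}
\lim\varepsilon^{-2}\langle\zeta|\nabla u|^2\rangle&=\lim\varepsilon^{-2}\langle p\,u\cdot\nabla\zeta\rangle=\fint_{K_*}D_*p_*V\cdot\nabla\zeta\\
&=-\int_{K'}k\,p_*\nabla p_*\cdot\nabla\zeta=\int_{K'}\zeta k|\nabla p_*|^2 .
\end{align*}
The last equality is \eqref{EQ:reynolds} with $\varphi=\zeta p_*$. Together with \eqref{EQ:darcy} and \eqref{EQ:wenergy}, this gives
\[
\lim\varepsilon^{-2}\langle\zeta|\nabla u+\Xi\otimes\nabla w|^2\rangle=\int_{K'}\zeta k|\nabla p_*-\Xi|^2 .
\]
We choose $\Xi$ with $|\Xi|\le N_1$ such that the right-hand side is less than $\eta$. By Lemma \ref{LEM:torsion}, $|\Xi\otimes\nabla w|\le N\rho$ for some $N=N(d)$. Hence, $(|\nabla u|-N\alpha\rho)_+\le|\nabla u+\Xi\otimes\nabla w|$, which is a contradiction.
\end{proof}

\section{Regularity analysis}\label{SEC:proof}
\subsection{A weighted estimate}
We write $[X]_B$ for the mean of $X$ over $\Omega\cap B$ with respect to $\nu$. For a family $\mathcal B$ of balls, let $M_{\mathcal B}X(x)=\sup\{[X]_B\colon x\in B\in\mathcal B\}$. This operator is called $M$ for the family of all balls, and $M_{\rm la}$ for the family of large balls. The following good-$\lambda$ lemma is a variant of those in \cite{CP98,She05,AM07}.

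\begin{lemma}\label{LEM:goodlambda}
Let $\mathcal B$ be one of these two families, $s>1$, and $a>-1$. Let $X,\Psi\ge0$ be bounded and satisfy $\fint_\Omega X\dd\nu\le\inf_\Omega\Psi$. Assume that, for every $B\in\mathcal B$, there is $Y_B\ge0$ with
\begin{equation}\label{EQ:split}
X\le N\bigl([X]_{8B}+\inf_B\Psi\bigr)+Y_B\ \text{ on }B,\qquad[Y_B]_B\le\eta[X]_{8B}+N\inf_B\Psi .
\end{equation}
If $\eta\le\eta_0(d,s,a,N)$, then $\|M_{\mathcal B}X\|_{L^s(\nu_a)}\le C(d,s,a,N)\|\Psi\|_{L^s(\nu_a)}$.
\end{lemma}
\begin{proof}
For $\lambda>0$, a large $\Lambda=\Lambda(d,N)$, and a small $\gamma\le1$, let
\[
O=\{M_{\mathcal B}X>\lambda\},\qquad H=\{M_{\mathcal B}X>\Lambda\lambda,\ \Psi\le\gamma\lambda\}.
\]
Assume that $H\ne\emptyset$. The weak type $(1,1)$ bound gives $\nu(O)\lesssim\gamma\nu(\Omega)$, so that $O\ne\Omega$. By Vitali's lemma, there are disjoint balls $B_i=B(x_i,t_i)$ with $x_i\in O$ and $t_i=\dist(x_i,\Omega\setminus O)$ such that the $5B_i$ cover $O$. Each $2B_i$ contains a point $z_i\in\Omega\setminus O$.

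Let $y\in H\cap5B_i$, and let $y\in B\in\mathcal B$ with $[X]_B>\Lambda\lambda$. If the radius of $B$ were at least $t_i$, then $z_i\in8B$ and $[X]_B\lesssim\lambda$, which is excluded by the choice of $\Lambda$. Thus, $B\subset7B_i$, and in particular $7B_i\in\mathcal B$.

We apply \eqref{EQ:split} to $7B_i$. As $[X]_{56B_i}\le\lambda$ and $\Psi(y)\le\gamma\lambda$, we get $M(1_{7B_i}Y_{7B_i})(y)>(\Lambda-2N)\lambda$. The weak type bound yields $\nu(H\cap5B_i)\lesssim(\eta+N\gamma)\nu(7B_i)$. We convert this by Lemma \ref{LEM:concave}(a) and sum over $i$, which results in
\[
\nu_a(M_{\mathcal B}X>\Lambda\lambda)\le C(\eta+N\gamma)^c\,\nu_a(M_{\mathcal B}X>\lambda)+\nu_a(\Psi>\gamma\lambda).
\]
It remains to integrate against $\lambda^{s-1}\dd\lambda$ and to choose $\eta_0$ and $\gamma$ with $C(\eta_0+N\gamma)^c\Lambda^s\le1/2$.
\end{proof}

\begin{theorem}\label{TH:weighted}
Let $q>2$, $-1<a<3q/2-1$, and $\kappa\le\kappa_2(d,q,a)$. Then the solution of \eqref{EQ:stokes} with $f=0$ satisfies
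\[
\int_\Omega|\nabla u|^q\rho^{a-q}\le C(d,q,a,\kappa)\int_\Omega|G|^q\rho^{a-q}.
\]
\end{theorem}
\begin{proof}Let $X=|\nabla u|^2/\rho^2$, $Z=|G|^2/\rho^2$, and $s=q/2$. The energy estimate gives $\fint_\Omega X\dd\nu\le\inf_\Omega MZ$. For a ball $B$, we split $u=u_1+u_2$ on $\Omega\cap8B$, where $u_1$ solves \eqref{EQ:stokes} on this convex set. Then $\|\nabla u_1\|\le\|G\|_{L^2(8B)}$, which needs no inf-sup constant, and $u_2$ solves the homogeneous system.

First, we consider the large balls. Let $\alpha$ be the number of Theorem \ref{TH:lub} for $u_2$, so that $\alpha^2\le2[X+Z]_{8B}$. Then
\[
X\le3N^2\alpha^2+Y_B,\qquad Y_B=3\rho^{-2}\bigl(|\nabla u_1|^2+(|\nabla u_2|-N\alpha\rho)_+^2\bigr).
\]
Theorem \ref{TH:lub} thus proves \eqref{EQ:split} with $\Psi=MZ$. The constant $N$ in \eqref{EQ:split} depends only on $d$, while $\eta$ is arbitrarily small if $\kappa$ is small. This fixes $\kappa_2$, and Lemma \ref{LEM:goodlambda} gives
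\[
\|M_{\rm la}X\|_{L^s(\nu_a)}\lesssim\|MZ\|_{L^s(\nu_a)}.
\]

Second, we keep $\kappa$ fixed and consider all balls, with $\Psi=MZ+M_{\rm la}X$. For large $B$, \eqref{EQ:split} holds with $Y_B=X$ and $\eta=0$. For small $B$, we have $\rho\simeq\rho_B$ on $8B$. By Lemma \ref{LEM:thick}, \eqref{EQ:lip} applies to $u_2$ on $8B$ with $\delta=\kappa/2$. This proves \eqref{EQ:split} with $Y_B=2|\nabla u_1|^2/\rho^2$, $\eta=0$, and $N=N(d,\kappa)$. Hence,
\[
\|X\|_{L^s(\nu_a)}\le\|MX\|_{L^s(\nu_a)}\le C\|MZ\|_{L^s(\nu_a)}.
\]

Finally, both $a$ and $2-(a-2)/(s-1)$ exceed $-1$. By Lemma \ref{LEM:concave}(a), the weight $\rho^{a-2}$ therefore satisfies Muckenhoupt's $A_s$ condition with respect to the doubling measure $\nu$. Thus, $M$ is bounded on $L^s(\nu_a)$ \cite{Cal76}, with a norm that depends only on $d$, $s$, and $a$.
\end{proof}

\subsection{Proof of \eqref{EQ:R2}}
For $q>2$, we take $a=q$ in Theorem \ref{TH:weighted}. The map $\mathcal P\colon G\mapsto\nabla u$ is an orthogonal projection in $L^2$. This gives the case $q=2$ and, by duality, the case $q<2$.\qed

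\subsection{Proof of \eqref{EQ:R1}}
We fix $\kappa=\kappa(d)\le1/4$ that is admissible in Theorem \ref{TH:weighted} for $(q,a)=(20/9,-4/9)$. Then $\mathcal P$ is bounded in the norm $\|\rho^{-6/5}\cdot\|_{L^{20/9}}$. By \eqref{EQ:R2}, it is also bounded in $L^{4/3}$. We have $\frac56\cdot\frac9{20}+\frac16\cdot\frac34=\frac12$ and $\frac56\cdot\frac65=1$. Hence, interpolation with change of measure \cite{SW58} gives
\begin{equation}\label{EQ:key}
\|\mathcal PG/\rho\|\le C(d)\|G/\rho\| .
\end{equation}
Let $z\in[H^1_0(\Omega)]^d$ solve $-\Delta z=f$, so that $\nabla u=\mathcal P\nabla z$. We test with $z/\rho^2$ and use (S1):
\[
\|\nabla(z/\rho)\|^2\le(f,z/\rho^2)+\kappa^2\|z/\rho^2\|^2\le2\|f\|\,\|\nabla(z/\rho)\|+4\kappa^2\|\nabla(z/\rho)\|^2 .
\]
This yields $\|\nabla z/\rho\|\lesssim\|f\|$, and \eqref{EQ:key} implies $\|\nabla u/\rho\|\lesssim\|f\|$.

As $R$ is $1$-Lipschitz, Vitali's lemma provides balls $B_i=B(x_i,R(x_i)/2)$ of bounded overlap such that the $\frac12B_i$ cover $\Omega$. On $B_i$, we have $\rho\simeq\kappa R(x_i)$, and \eqref{EQ:locH2} holds with $\delta=\kappa/2$ by Lemma \ref{LEM:thick}. Summing the squares gives
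\[
\|\nabla p\|\lesssim\|\nabla u/\rho\|+\|f\|\lesssim\|f\| .
\]
By (S1), $\|\nabla^2u\|\le\|\Delta u\|\le\|f\|+\|\nabla p\|$. This completes the proof of Theorem \ref{TH:main}.\qed

\section{Applications}
Let $\Omega$ be a convex polytope with a conforming simplicial mesh of size $h$. We consider the hybrid Raviart--Thomas (RT-H) and Brezzi--Douglas--Marini (BDM-H) methods of degree $k\ge1$ from \cite{LWKR23}. On a cell $T$, the rows of the gradient space $W_T$ lie in the Raviart--Thomas space of degree $k$ or in $[P_k]^d$, respectively. The velocity has degree $k$ or $k-1$, respectively. The skeleton unknowns have degree $k$ and vanish on $\partial\Omega$.

For a velocity $v$ and a skeleton function $\mu$, define $\mathcal G(v,\mu)\in W_T$ by
\[
(\mathcal G(v,\mu),H)_T=(\nabla v,H)_T+\langle\mu-v,Hn\rangle_{\partial T}\qquad\forall H\in W_T .
\]
Let $Z_h$ consist of the pairs for which the trace of $\mathcal G(v,\mu)$ is orthogonal to $P_k$ on every cell. The limit of the augmented Lagrangian iteration is the pair $(u_h,\lambda_h)\in Z_h$ for which $L_h=\mathcal G(u_h,\lambda_h)$ satisfies $(L_h,\mathcal G(v,\mu))=(f,v)$ on $Z_h$.

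\begin{theorem}\label{TH:hdg}
For $f\in L^2$, both methods satisfy $\|\nabla u-L_h\|\le Ch\|f\|$, where $C$ depends only on $d$, $k$, and the shape regularity of the cells.
\end{theorem}
\begin{proof}
We use the standard energy argument, cf.\ \cite{CGNPS11,LWKR23}. The $L^2$ projections of $u$ to the cell and skeleton spaces form a pair in $Z_h$, whose discrete gradient is the $L^2$ projection of $\nabla u$. Let $(v,\mu)$ be $(u_h,\lambda_h)$ minus this pair, and let $\mathcal G=\mathcal G(v,\mu)$. Choosing $H$ by its degrees of freedom shows $\|\nabla v\|_T+h_T^{-1/2}\|\mu-v\|_{\partial T}\lesssim\|\mathcal G\|_T$.

Let $\Sigma=\nabla u-pI$, and let a bar denote cell means. Since $(\bar pI,\mathcal G)=0$, an integration by parts gives
\begin{align*}
\|\mathcal G\|^2&=(f,v)-(\nabla u,\mathcal G)\\
&=(\overline{\nabla u}-\nabla u,\mathcal G)+\sum_T(\Sigma-\overline\Sigma,\nabla v)_T+\langle(\Sigma-\overline\Sigma)n,\mu-v\rangle_{\partial T}.
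\end{align*}
The right-hand side is $\lesssim h(\|\nabla^2u\|+\|\nabla p\|)\|\mathcal G\|$. The triangle inequality and \eqref{EQ:R1} finish the proof.
\end{proof}

\begin{remark}[Navier--Stokes equations]
Let $d=3$, and let $\mathcal A$ be the Stokes operator of a bounded convex domain with inradius $r_\Omega$. Xie \cite{Xie91} proved $\|v\|_{L^\infty}^2\le\frac1{2\pi}\|\nabla v\|\|\Delta v\|$ for $v\in H^1_0$ with $\Delta v\in L^2$. Hence, \eqref{EQ:R1} gives $\|u\|^2_{L^\infty}\le C\|\nabla u\|\|\mathcal Au\|$ with an absolute constant. By (S1), $\|\nabla u\|\le2r_\Omega\|\mathcal Au\|$. Galerkin approximations of the unforced Navier--Stokes equations with unit viscosity therefore satisfy
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|\nabla u\|^2+\|\mathcal Au\|^2\le Cr_\Omega^{1/2}\|\nabla u\|\,\|\mathcal Au\|^2 .
\]
Consequently, there is an absolute constant $c>0$ such that every solenoidal $u_0\in H^1_0$ with $r_\Omega\|\nabla u_0\|^2\le c$ generates a global strong solution. For thin product domains, results of this type are given in \cite{TZ96}.
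\end{remark}

\section{Conclusions}
On bounded convex domains, the $H^2$ and $W^{1,q}$ constants of the no-slip Stokes problem depend neither on the angles nor on the aspect ratio. Convexity is used on both sides of the thickness scale. Below this scale, it makes the functional in \eqref{EQ:mono} almost monotone. Above it, it makes the Reynolds coefficient log-concave. The constants are not explicit, since two steps use compactness. We have not shown that the constant $C_{\Delta t}$ of the penalized problem in \cite{LWKR23} is bounded in $\Delta t$ and in the aspect ratio simultaneously. The penalty adds a term of order zero to \eqref{EQ:reynolds}, which the argument for Lemma \ref{LEM:reynolds} does not cover.

\begin{thebibliography}{CGNPS11}
\bibitem[AM07]{AM07} P.~Auscher, J.~M. Martell. Weighted norm inequalities, off-diagonal estimates and elliptic operators. Part I. \emph{Adv. Math.} 212, 2007.
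\bibitem[BC86]{BC86} G.~Bayada, M.~Chambat. The transition between the Stokes equations and the Reynolds equation: a mathematical proof. \emph{Appl. Math. Optim.} 14, 1986.
\bibitem[Cal76]{Cal76} A.~P. Calder\'on. Inequalities for the maximal function relative to a metric. \emph{Studia Math.} 57, 1976.
\bibitem[CGNPS11]{CGNPS11} B.~Cockburn, J.~Gopalakrishnan, N.~C. Nguyen, J.~Peraire, F.-J. Sayas. Analysis of HDG methods for Stokes flow. \emph{Math. Comp.} 80, 2011.
\bibitem[CP98]{CP98} L.~A. Caffarelli, I.~Peral. On $W^{1,p}$ estimates for elliptic equations in divergence form. \emph{Comm. Pure Appl. Math.} 51, 1998.
\bibitem[Dau89]{Dau89} M.~Dauge. Stationary Stokes and Navier--Stokes systems on two- or three-dimensional domains with corners. Part I. \emph{SIAM J. Math. Anal.} 20, 1989.
\bibitem[FK23]{FK23} G.~Fu, W.~Kuang. $hp$-multigrid preconditioner for a divergence-conforming HDG scheme for the incompressible flow problems. arXiv:2303.06762.
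\bibitem[Gal11]{Gal11} G.~P. Galdi. \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}. 2nd ed., Springer, 2011.
\bibitem[Gri85]{Gri85} P.~Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.
\bibitem[GS24]{GS24} J.~Geng, Z.~Shen. Neumann problems for the Stokes equations in convex domains. arXiv:2410.16650.
\bibitem[Ken85]{Ken85} A.~U. Kennington. Power concavity and boundary value problems. \emph{Indiana Univ. Math. J.} 34, 1985.
\bibitem[KM01]{KM01} V.~Kozlov, V.~Maz'ya. Boundary behavior of solutions to linear and nonlinear elliptic equations in plane convex domains. \emph{Math. Res. Lett.} 8, 2001.
\bibitem[KM15]{KM15} G.~Kanschat, Y.~Mao. Multigrid methods for $H^{\rm div}$-conforming discontinuous Galerkin methods for the Stokes equations. arXiv:1501.06021.
\bibitem[KMS94]{KMS94} V.~A. Kozlov, V.~G. Maz'ya, C.~Schwab. On singularities of solutions to the Dirichlet problem of hydrodynamics near the vertex of a cone. \emph{J. Reine Angew. Math.} 456, 1994.
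\bibitem[KO76]{KO76} R.~B. Kellogg, J.~E. Osborn. A regularity result for the Stokes problem in a convex polygon. \emph{J. Funct. Anal.} 21, 1976.
\bibitem[LWKR23]{LWKR23} P.~Lu, W.~Wang, G.~Kanschat, A.~Rupp. Homogeneous multigrid method for HDG applied to the Stokes equation. arXiv preprint, February 2023.
\bibitem[MMP98]{MMP98} M.~Marcus, V.~J. Mizel, Y.~Pinchover. On the best constant for Hardy's inequality in $\IR^n$. \emph{Trans. Amer. Math. Soc.} 350, 1998.
\bibitem[MR10]{MR10} V.~Maz'ya, J.~Rossmann. \emph{Elliptic Equations in Polyhedral Domains}. AMS, 2010.
\bibitem[She05]{She05} Z.~Shen. Bounds of Riesz transforms on $L^p$ spaces for second order elliptic operators. \emph{Ann. Inst. Fourier} 55, 2005.
\bibitem[SW58]{SW58} E.~M. Stein, G.~Weiss. Interpolation of operators with change of measures. \emph{Trans. Amer. Math. Soc.} 87, 1958.
\bibitem[Tol19]{Tol19} P.~Tolksdorf. The Stokes resolvent problem: optimal pressure estimates and remarks on resolvent estimates in convex domains. arXiv:1911.06231.
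\bibitem[TZ96]{TZ96} R.~Temam, M.~Ziane. Navier--Stokes equations in three-dimensional thin domains with various boundary conditions. \emph{Adv. Differential Equations} 1, 1996.
\bibitem[Xie91]{Xie91} W.~Xie. A sharp pointwise bound for functions with $L^2$-Laplacians and zero boundary values of arbitrary three-dimensional domains. \emph{Indiana Univ. Math. J.} 40, 1991.
\end{thebibliography}
\end{document}
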